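# Verifying Contracts for a Fixed Linear System: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear assume/guarantee contracts specify a component by time-invariant inequalities on sliding windows of its input and output. The available linear-programming tests for them are sound but conservative. In this paper, we ask which components admit an exact test. We fix an unperturbed discrete-time linear system with rational matrices and zero initial state, and consider all rational contracts with extendable assumptions. We show that verification takes polynomial time if the impulse response is finite, and is undecidable for every other such system. Undecidability needs only one fixed set of assumptions and guarantees consisting of a single inequality. For strictly stable systems, it also holds for bounded contracts. We then consider strictly stable systems with polytopic perturbations and initial sets. When unbounded assumptions are allowed, verification up to a tolerance is possible if and only if the nominal impulse response is finite. We apply the results to first-order systems, a vehicle-following controller and a formation network.

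## I. Introduction

A reusable component is checked against many specifications, while its model stays the same. In contract theory [4], each specification consists of assumptions on the input and guarantees on the output. It is therefore natural to fix the component and ask whether some algorithm, possibly tailored to it, can check all of its contracts. In this paper, we answer this question for linear time-invariant (LTI) systems at rest and the contracts of Sharf, Besselink and Johansson [1].

### A. Background and Related Work

Contracts defined by linear inequalities were studied in [2], extended to windows of any length in [1], and composed over networks in [3]. In [1], the assumptions are required to be *extendable*, meaning that an admissible input never reaches a dead end. Satisfaction is then equivalent to an infinite sequence of linear programs (LPs). Truncating this sequence by $k$-induction gives a finite but conservative test. Whether the conservatism can be removed is not addressed there.

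Undecidability in control usually comes from nonlinear or discrete features [5], such as saturated or piecewise-linear dynamics [6], [7]. Fijalkow et al. [8] prove that reachability for LTI systems is undecidable when the inputs lie in a finite union of affine subspaces. For convex polytopic input sets, they prove it at least as hard as the Positivity Problem for linear recurrences. Monniaux [9] proves that the existence of polyhedral invariants is undecidable for linear programs with control locations. Termination of loops given by one system of linear inequalities is undecidable over the integers [10], [11], but decidable over the reals [11], [12].

These reductions are free to design the dynamics. In our problem the system is prescribed, and it may have one state and one input. Moreover, the signals are real and the admissible trajectories form a convex set. We know of no earlier classification of the systems for which verification is decidable.

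We borrow two ideas. The first is the simulation of counter machines [13] by recurrent networks, as in [6]. The second is that convex optimization can generate prescribed nonlinear maps, as in Boldrin and Montrucchio [14] and Hempel, Goulart and Lygeros [15]. Together with LP duality, these give Lemma 2. Our main task is to carry that lemma over to an arbitrary given system while keeping the assumptions extendable.

### B. Contributions

Throughout, all data are rational and all assumptions are extendable.

First, we prove that verification for an unperturbed system with zero initial state is decidable exactly when the system has a finite impulse response (Theorem 1). No stability hypothesis is needed, and a single non-zero pole, real or complex, causes undecidability. Second, we show that for strictly stable systems the same dichotomy holds for bounded contracts (Theorem 2). This fails without stability (Section V-A). Third, we prove a dichotomy for approximate verification of strictly stable perturbed systems under possibly unbounded assumptions (Theorem 3).

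Section II recalls contracts and counter machines. Sections III and IV treat unperturbed and perturbed systems, respectively, and Section V gives examples. Two lemmas are proved in the appendix.

*Notation:* Vector inequalities are entry-wise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $u_+$ for the entry-wise positive part, and $\mathbf 1$ for the all-one vector. A sequence $h$ *obeys* a polynomial $\chi=\sum_i\chi_iX^i$ if $\sum_i\chi_ih_{j+i}=0$ for all $j\ge0$. A set is $\Pi^0_1$-complete if it is many-one equivalent to the complement of the halting problem.

## II. Background

### A. Systems and Contracts

We use the framework of [1] with rational data.

**Definition 1.** A system $\Sigma$ with state $x(k)\in\mathbb R^{n_x}$ is given by

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bd(k)+E\omega(k), & x(0)&\in\mathcal X_0,\ \ \omega(k)\in\mathcal P,\\
y(k)&=Cx(k)+Dd(k)+F\zeta(k), & \zeta(k)&\in\mathcal R,
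\end{aligned}
$$

where the matrices are rational and $\mathcal X_0,\mathcal P,\mathcal R$ are non-empty rational polytopes. It is *at rest* if all three sets equal $\{0\}$. It is *strictly stable* if the eigenvalues of $A$ lie in the open unit disc. It has a *finite impulse response* (is FIR) if $CA^jB=0$ for all $j\ge n_x$. Equivalently, the transfer matrix from $d$ to $y$ has no non-zero pole.

**Definition 2.** A contract $\mathcal C=(\mathcal D,\Omega)$ of depth $m\ge1$ consists of assumptions and guarantees

$$
\begin{aligned}
\mathcal D&=\Big\{d:\ \sum_{i=0}^m\mathfrak A^id(k-m+i)\le\mathfrak a^0,\ \forall k\ge m\Big\},\\
\Omega&=\Big\{(d,y):\ \sum_{i=0}^m\mathfrak G^i\begin{bmatrix}d(k-m+i)\\y(k-m+i)\end{bmatrix}\le\mathfrak g^0,\ \forall k\ge m\Big\},
\end{aligned}
$$

with rational coefficients. We write $\Sigma\vDash\mathcal C$ if $(d,y)\in\Omega$ for every trajectory of $\Sigma$ with $d\in\mathcal D$.

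Let $\mathcal D_\star$ be the polyhedron of *admissible windows*, that is, tuples $(d_0,\dots,d_m)$ with $\sum_i\mathfrak A^id_i\le\mathfrak a^0$.

**Definition 3.** The assumptions are *extendable* if for every $(d_0,\dots,d_m)\in\mathcal D_\star$ there is $d_{m+1}$ with $(d_1,\dots,d_{m+1})\in\mathcal D_\star$. The contract is *homogeneous* if $\mathfrak a^0=0$ and $\mathfrak g^0=0$. It is *bounded* if $\mathcal D_\star$ is bounded and the guarantees bound every output sample in a window.

Bounded contracts meet the boundedness hypotheses of [1, Theorem 3]. For a fixed system, $\mathrm{Ver}(\Sigma)$ denotes the problem of deciding $\Sigma\vDash\mathcal C$, given a contract with extendable assumptions.

Under extendability, every finite input whose windows are admissible continues to a signal in $\mathcal D$. The largest violation of one guarantee at one time is therefore the value of an LP. Hence the violated contracts are recursively enumerable.

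### B. Counter Machines

We need the following form of a standard simulation [6].

**Lemma 1.** There are a set $\mathcal H\subseteq\mathbb N$ with $\Pi_1^0$-complete complement, a rational matrix $W$ with $\sum_{i,j}|W_{ij}|\le\frac14$, and vectors $\hat u,\check u\in\{0,1\}^{n_u}$ with the following property. For each $n\in\mathbb N$, the sequence

$$u^n_0=\hat u+2^{-n}\check u,\qquad u^n_{t+1}=(Wu^n_t)_+$$

stays in $[0,1]^{n_u}$, and its first entry is positive for some $t\ge1$ if and only if $n\in\mathcal H$.

*Proof.* Take a universal counter machine [13] whose halting state loops. Let $\mathcal H$ be the set of $n$ for which it halts when the first counter starts at $n$ and the others at $0$. Store a counter value $i$ as $x=2^{-i}$, store the control state by indicators $b_q$, and keep one coordinate equal to $1$.

One machine step is a composition of four layers of the form $u\mapsto(W'u)_+$, each of which also copies the values needed later.

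1. The first computes the zero tests $\tilde x=(2x-1)_+\in\{0,1\}$.
2. The second computes the indicator $b$ of each transition. This is $b_q$, $(b_q+\tilde x-1)_+$ or $(b_q-\tilde x)_+$, according to its guard.
3. The third computes all products $bx=(x+b-1)_+$.
4. The fourth sums the indicators to get the new state. It sums the products with weights $\frac12$, $1$ or $2$ to get the new counters.

Arrange the layers cyclically as blocks of $W$, with only the input to the first layer initially non-zero. List the halting indicator first. Finally, divide $W$ by a large integer. This multiplies each $u_t^n$ by a scalar in $(0,1]$. ∎

## III. Decidability for Unperturbed Systems

In this section, we state the dichotomy and prove its decidable half. We then prepare two lemmas, prove the undecidable half, and treat bounded contracts.

### A. The Dichotomy

**Theorem 1.** Let $\Sigma$ be a system at rest.

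1. If $\Sigma$ is FIR, then $\mathrm{Ver}(\Sigma)$ is decidable in polynomial time.
2. Otherwise, $\mathrm{Ver}(\Sigma)$ is $\Pi_1^0$-complete. This holds already for homogeneous contracts with one fixed depth, one fixed extendable $\mathcal D$, and a single guarantee inequality. The depth and $\mathcal D$ depend only on $\Sigma$.

In other words, exact verification is possible precisely when the system forgets its input in finite time. Exponential forgetting, however fast, is not enough.

*Proof of part 1.* For $k\ge m+n_x$, the left-hand side of each guarantee at time $k$ is a fixed linear form in $d(k-m-n_x),\dots,d(k)$. The set $\mathcal D$ is closed under deleting initial samples. Thus a violation at such a time yields a violation at time $m+n_x$. It suffices to solve one LP for each guarantee and each $k\in\{m,\dots,m+n_x\}$, which takes polynomial time [16]. ∎

**Remark 1.** A minimal realization of an FIR system has $A^{n_x}=0$. On this realization, [1, Algorithm 1] with $\iota=m+n_x-1$ is exact, because the free initial state of its induction step does not affect the last window. So for systems at rest, $k$-induction decides $\mathrm{Ver}(\Sigma)$ whenever any algorithm does.

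### B. Computation through Linear Inequalities

Fix a rational $\gamma\in(0,\frac12]$ and put $c=(2,1,\dots,1)^\top\in\mathbb R^{n_u}$. Consider vectors $z=(o,v,w,p,g,u,\lambda)$, where $u,\lambda\in\mathbb R^{n_u}$ and the other entries are scalars. We relate $z$ to a successor $z^+$ by

$$
\begin{aligned}
&o^+=o,\quad v^+=v,\quad w^+=w/2,\quad p\ge|w-v|+\gamma p^+,\\
&u^+\ge0,\quad u^+\ge Wu,\quad g\ge\mathbf 1^\top u^++\gamma g^+,\\
&0\le\lambda\le oc+\gamma W^\top\lambda^+.
\end{aligned}\tag{1}
$$

The entry $o$ plays the role of the constant $1$, and the rest of the first line lets a linear objective select the input $n$. The second line relaxes the recurrence of Lemma 1. The third is its LP dual for the cost $c$, which differs from $\mathbf 1$ only in the halting coordinate.

Let $\operatorname{def}(z,z^+)\ge0$ be the largest amount by which a relation in (1) is violated. Define the linear map $Zz=(u-o\hat u-v\check u,\ w-o)$.

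**Lemma 2.** There are integers $R,C_0\geq 1$ and rational linear forms $\phi_n$, computable from $n$, such that:

1. If $n\in\mathcal H$, there is a sequence $(z_t)_{t\ge0}$ with $o_t=1$, $\|z_t\|\le R$ and $\operatorname{def}(z_t,z_{t+1})=0$ for all $t$, and with $Zz_0=0$ and $\phi_n(z_0)>0$.
2. If $n\notin\mathcal H$, every finite sequence $z_0,\dots,z_T$ satisfies
$$\phi_n(z_0)\le C_0\Big(\|Zz_0\|+\sum_{t<T}\gamma^t\operatorname{def}(z_t,z_{t+1})+\gamma^T\|z_T\|\Big).$$

The proof is in the appendix.

### C. A Pilot Signal

We will write $z_0,z_1,\dots$ into consecutive blocks of a scalar input, going *backwards* in time. This raises three difficulties.

- Time-invariant assumptions cannot tell where a block begins.
- The assumptions must never lead to a dead end.
- The input has a finite past, so the term $\gamma^T\|z_T\|$ in Lemma 2 must be cancelled.

For the first two, we relax the constraints by a large multiple of a *marker*

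$$e_j(\delta)=\delta_j+f_1\delta_{j+1}+f_2\delta_{j+2}.$$

On the intended sequences $\delta$, the marker vanishes at the start of each block and is positive elsewhere.

For the third, we use the fact that a system at rest has not received the part of the intended input that lies before time $0$. We need this missing contribution to be positive wherever the input is cut, even if the impulse response oscillates. The next lemma supplies a *pilot* sequence $\beta$ with both properties.

**Lemma 3.** Let $\alpha$ be algebraic with $0<\rho=|\alpha|<1$. Suppose that its minimal polynomial $\chi$ over $\mathbb Q$ has no root of larger modulus. Then there are a real $r>1$ with $\rho r^2<1$, a rational square matrix $S$ with $\|S^j\|=O(r^j)$, and a rational vector $a^*$ with the following property.

For infinitely many $N$, there exist

- rationals $f_1,f_2$ such that the roots of $X^2+f_1X+f_2$ lie in the open unit disc,
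- a rational sequence $h$ obeying $\chi$, with $|h_j|\le2\rho^j$,
- a rational matrix $P$ with rows $P_0,\dots,P_{N-1}$, and a constant $c_0>0$,

such that the sequence defined by $\beta_{tN+i}=P_iS^{tN}a^*$ for $0\le i<N$ satisfies

$$e_j(\beta)=0\ \text{ if }N\mid j,\qquad \tfrac12r^j\le e_j(\beta)\le2r^j\ \text{ if }N\nmid j,\tag{2}$$

$$\sum_{j>k}h_j\beta_j\ge2c_0(\rho r)^k\quad\text{for all }k\ge0.\tag{3}$$

The proof is in the appendix. Note that $S$ and $a^*$ do not depend on $N$.

### D. Construction of the Contracts

*Proof of Theorem 1, part 2.* Violated contracts are recursively enumerable. It therefore suffices to construct one $\mathcal D$ and computable guarantees $\Omega_n$ such that $\Sigma\vDash(\mathcal D,\Omega_n)$ if and only if $n\notin\mathcal H$. All constants below, including those in $O(\cdot)$, are independent of $n$, of time and of the input. In particular, they can be built into the reduction.

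*Step 1: Isolating a pole.* For a rational $\kappa>0$, multiplying all signals by $\kappa^k$ turns $\Sigma$ into $(\kappa A,\kappa B,C,D)$. This change maps homogeneous contracts bijectively to homogeneous contracts, and preserves extendability and satisfaction. We may thus assume that $\Sigma$ is strictly stable.

Choose an input and an output whose transfer function has a non-zero pole. The assumptions will set all other inputs to zero at all times, and the guarantees will ignore all other outputs. So we may take $d$ and $y$ to be scalar. Let $\alpha$ be a pole of largest modulus. Its algebraic conjugates are also poles, so Lemma 3 applies.

Write the generating function of the impulse response as $G_1/G_2$, with coprime $G_1,G_2\in\mathbb Q[X]$. The reversal of $\chi$ divides $G_2$. Hence every rational sequence $h$ obeying $\chi$ has a generating function $G_3/G_2$ with $G_3\in\mathbb Q[X]$. By Bézout's identity, $G_3=UG_1+VG_2$ for rational polynomials $U,V$. As $\Sigma$ is at rest, the signal

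$$Y(k)=\sum_{j=0}^kh_jd(k-j)$$

equals $Uy+Vd$ as a power series. Thus $Y(k)$ can appear in any guarantee of depth $m\ge\max\{\deg U,\deg V\}$.

*Step 2: The encoding.* Each block will carry a vector $\xi=(z,a,\sigma)$, where $a$ has the size of $a^*$ and $\sigma$ is a scalar. Its dimension $n_\xi$ depends on neither $N$ nor $\gamma$. Fix $N$ and the other objects of Lemma 3 so that $r^N>12$ and $N\ge n_\xi+\deg\chi+3$. Put $M=S^N$. Choose rationals $\mu\in[12r^N,r^{2N}]$ and $\gamma\in(0,\rho^N]$. Then $\gamma<\frac12$ and

$$\gamma\mu\le\rho^N\mu<1.\tag{4}$$

Let $J$ be the $N\times n_\xi$ matrix whose columns are the coefficient vectors of $X^{3+i}\chi(X)$, for $0\le i<n_\xi$. It is injective and its first three rows vanish. Since $h$ obeys $\chi$,

$$\sum_{i=0}^{N-1}h_{tN+i}(J\xi)_i=0\quad\text{for all }t\text{ and }\xi.\tag{5}$$

We encode $\xi$ by the block $\Phi\xi=Pa+\eta J\xi$, where $\eta>0$ is chosen below.

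For $n\in\mathcal H$, take the sequence $(z_t^*)$ from part 1 of Lemma 2, and set

$$\xi_t^*=(z_t^*,M^ta^*,\sigma_t^*),\qquad\sigma_t^*=\max\{\|Zz_t^*\|,\|M^ta^*-a^*\|\}.$$

Then $\sigma_0^*=0$ and $\|\xi_t^*\|=O(r^{tN})$. The row $Q=P_1+f_1P_2+f_2P_3$ satisfies $QM^ta^*=e_{tN+1}(\beta)$. By (2), there is an integer $R'$, independent of $\eta$, such that $\|J\xi^*_{t+1}\|\le R'QM^ta^*$ for all $t$.

The *witness* $\delta^*$ is the sequence with blocks $\Phi\xi_0^*,\Phi\xi_1^*,\dots$. It satisfies $\delta_j^*=\beta_j+O(\eta r^j)$. As the first three rows of $J$ vanish, $e_j(\delta^*)=0$ whenever $N\mid j$. Fix a rational $\eta>0$ so small that

$$4\eta R'N(\rho r)^{-N}\le c_0,\qquad\tfrac14r^j\le e_j(\delta^*)\le3r^j\ \text{ if }N\nmid j.\tag{6}$$

We also require that $\Phi$ be injective. This excludes finitely many $\eta$, since a non-zero maximal minor of $J$ is the leading coefficient in $\eta$ of the same minor of $\Phi$. Fix a rational left inverse $\Phi^+$.

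*Step 3: The assumptions.* Given an input $d$ and a time $k$, write

$$\delta_j=d(k-j),\qquad e_j=e_j(\delta),\qquad\Delta_t=(\delta_{tN},\dots,\delta_{tN+N-1}),$$

and decode $\xi_t=(z_t,a_t,\sigma_t)=\Phi^+\Delta_t$. Let $o_t$ be the first entry of $z_t$. For an integer $K$ chosen below, consider the rules

$$
\begin{aligned}
\text{(A1)}\quad&e_0\ge0,\qquad e_N\le\mu e_0,\\
\text{(A2)}\quad&\|\Delta_0-\Phi\xi_0\|\le Ke_0,\qquad\|z_0\|\le Ro_0+Ke_0,\\
\text{(A3)}\quad&\max\{\|Zz_0\|,\|a_0-o_0a^*\|\}\le\sigma_0+Ke_0,\\
\text{(A4)}\quad&\operatorname{def}(z_0,z_1)\le Ke_0,\qquad\|a_1-Ma_0\|\le Ke_0,\\
\text{(A5)}\quad&|\delta_{N+i}-P_iMa_0|\le\eta R'Qa_0+Ke_0\qquad(0\le i<N).
\end{aligned}
$$

These are finitely many homogeneous linear inequalities in $\delta_0,\dots,\delta_{2N-1}$. An inequality whose largest lag is $j$ is imposed at every time $k\ge j$. Fix $m\ge\max\{2N,\deg U,\deg V\}$. Listing all shifts of the inequalities that fit in a window gives assumptions $\mathcal D$ of depth $m$.

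There is a constant $C_1$, independent of $K$, such that (A2)–(A5) hold whenever

$$C_1\max_{j<2N}|\delta_j|\le Ke_0.\tag{7}$$

Choose a rational $\tau\in(0,1)$ that exceeds the moduli of the roots of $X^2+f_1X+f_2$ and satisfies $\tau^N\ge1/\mu$. Write $(1+f_1X+f_2X^2)^{-1}=\sum_i\pi_iX^i$ and put $C_2=1+\sum_i|\pi_i|\tau^{-i}<\infty$. Since $\delta_j^*=O(r^j)$, we can fix $K$ such that

$$K\ge C_1C_2\tau^{-2N},\qquad C_1\max_{i<2N}|\delta^*_{j+i}|\le\tfrac14Kr^j\quad\text{for all }j\text{ and all }n\in\mathcal H.\tag{8}$$

*Step 4: Extendability.* We show that every admissible window $d(0),\dots,d(m)$ continues to a signal in $\mathcal D$ that tends to zero. For $k>m$, define $d(k)$ by

$$d(k)+f_1d(k-1)+f_2d(k-2)=\Lambda\tau^k.$$

For a sufficiently large integer $\Lambda$, depending on the window, we have $|d(k)|\le C_2\Lambda\tau^k$ for all $k\ge0$. For such $\Lambda$, we may also assume that the left-hand side above is at most $\Lambda\tau^k$ for $2\le k\le m$.

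At each time $k>m$, we then have $e_0=\Lambda\tau^k$ and $e_N\le\Lambda\tau^{k-N}\le\mu e_0$, which gives (A1). The first inequality in (8) gives (7), and hence the remaining rules.

*Step 5: The guarantees.* The sequence $h_j\beta_j$ satisfies a rational linear recurrence and decays geometrically. Thus $Y_\infty=\sum_{j\ge0}h_j\beta_j$ is rational. With the notation of Step 3, put $s=\sigma_0+(K+1)e_0$. The guarantee $\Omega_n$ is the single inequality

$$Y(k)-Y_\infty o_0+\epsilon_0\phi_n(z_0)\le K's,\tag{9}$$

where the rationals $\epsilon_0,K'>0$ are fixed in the next step.

*Step 6: If $n\notin\mathcal H$, then (9) holds.* Take $d\in\mathcal D$ and $k\ge m$. Let $T$ be the index of the last complete block, so that $(T+1)N\le k+1<(T+2)N$. We apply the rules at the times $k-tN$ for $0\le t\le T$.

By (A3), $\sigma_0+Ke_0\ge0$. Together with (A1), this gives

$$0\le e_{tN}\le\mu^ts,\qquad\|Zz_0\|\le s,\qquad\|a_0-o_0a^*\|\le s.$$

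The second part of (A2) gives $o_0\ge-Ks/R$, so $o_0=|o_0|+O(s)$. Now iterate (A4), using $\|M^t\|=O(r^{tN})$ and $\mu\ge12r^N$. For $t\le T$ we obtain

$$o_t=o_0+O(\mu^ts),\qquad a_t=o_0M^ta^*+O(\mu^ts).\tag{10}$$

We first estimate $Y(k)$. By (A2) and (10), each complete block satisfies

$$\Delta_t=o_0PM^ta^*+\eta J\xi_t+O(\mu^ts).$$

The first term is $o_0$ times the corresponding block of $\beta$. The second contributes nothing to $Y(k)$, by (5). The errors contribute $O(s)$ in total, by (4).

Fewer than $N$ samples remain, namely those with $(T+1)N\le j\le k$. For these, (A5), (10) and (2) give

$$|\delta_j-o_0\beta_j|\le2\eta R'r^j|o_0|+O(\mu^Ts).$$

By $|h_j|\le2\rho^j$, (4) and (6), these deviations contribute at most $c_0(\rho r)^k|o_0|+O(s)$. Using (3), we conclude that

$$
\begin{aligned}
Y(k)-Y_\infty o_0&\le-o_0\sum_{j>k}h_j\beta_j+c_0(\rho r)^k|o_0|+O(s)\\
&\le-c_0(\rho r)^k|o_0|+O(s).
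\end{aligned}\tag{11}
$$

We next estimate $\phi_n(z_0)$. Rule (A4) gives $\operatorname{def}(z_t,z_{t+1})\le K\mu^ts$. Rule (A2) and (10) give $\|z_T\|\le R|o_0|+O(\mu^Ts)$. Moreover, $\gamma^T\le\rho^{NT}\le\rho^{-2N}(\rho r)^k$. Part 2 of Lemma 2 and (4) now yield

$$\phi_n(z_0)\le C_0R\rho^{-2N}(\rho r)^k|o_0|+O(s).\tag{12}$$

Fix $\epsilon_0\le c_0\rho^{2N}/(C_0R)$. Adding $\epsilon_0$ times (12) to (11) bounds the left-hand side of (9) by a constant multiple of $s$. Any larger rational $K'$ makes (9) hold.

*Step 7: If $n\in\mathcal H$, then (9) fails.* For $k\ge m$, define $d(i)=\delta^*_{k-i}$ for $0\le i\le k$. We check the rules at time $k-j$.

If $N\mid j$, both markers in (A1) vanish, and $\Phi^+$ recovers the vectors $\xi_t^*$. Rules (A2)–(A5) then hold by Lemma 2 and the choices of $\sigma_t^*$ and $R'$. If $N\nmid j$, then (6) and $\mu\ge12r^N$ give (A1), while (6) and (8) give (7).

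By Step 4, this finite input continues to a signal in $\mathcal D$. At time $k$ it has $s=0$, $o_0=1$ and $z_0=z_0^*$. By (5) and absolute convergence,

$$Y(k)=\sum_{j\le k}h_j\delta_j^*\longrightarrow Y_\infty\qquad\text{as }k\to\infty.$$

The left-hand side of (9) therefore tends to $\epsilon_0\phi_n(z_0^*)>0$, while the right-hand side is zero. Thus (9) fails for large $k$, which completes the proof. ∎

### E. Bounded Contracts

The assumptions constructed above form a cone. For stable systems, this cone can be truncated without creating dead ends.

**Theorem 2.** Let $\Sigma$ be a strictly stable system at rest that is not FIR. Then $\mathrm{Ver}(\Sigma)$ is $\Pi_1^0$-complete already for bounded contracts with one fixed extendable set of assumptions.

*Proof.* No rescaling is needed in Step 1. Let $\mathcal D_1$ be the intersection of the cone $\mathcal D_\star$ with the unit cube. By Step 4, each vertex of $\mathcal D_1$ has a rational admissible continuation whose window returns to $\mathcal D_1$ after a positive number of steps. Let $\mathcal D_\star'$ be the convex hull of the vertices and of the finitely many windows visited before these returns. It is a rational polytope, and

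$$\mathcal D_1\subseteq\mathcal D_\star'\subseteq\mathcal D_\star.$$

Each generating window has a successor in $\mathcal D_\star'$. By convexity, so does every window in $\mathcal D_\star'$. Hence $\mathcal D_\star'$ defines extendable assumptions $\mathcal D'\subseteq\mathcal D$.

If $n\notin\mathcal H$, then (9) holds on $\mathcal D'$. If $n\in\mathcal H$, a small positive multiple of the finite violating input from Step 7 has all its windows in $\mathcal D_1$. It continues to a signal in $\mathcal D'$, and it still violates the homogeneous inequality (9).

Finally, stability gives a rational bound on the output over $\mathcal D'$. Adding this bound to the guarantees, for each sample in the window, makes the contracts bounded without affecting satisfaction. ∎

**Corollary 1.** Let $\Sigma$ be a system at rest that is not FIR, and consider contracts with extendable assumptions.

1. Every sound verification procedure fails to certify infinitely many satisfied contracts. In particular, [1, Algorithm 1] rejects some satisfied contracts for every induction depth $\iota$.
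2. No computable function of a violated contract bounds the time of its earliest violation.

If $\Sigma$ is strictly stable, both statements hold for bounded contracts.

*Proof.* If either statement failed, the satisfied contracts in Theorem 1, or in Theorem 2 respectively, would be recursively enumerable. A $\Pi_1^0$-complete set is not. ∎

## IV. Decidability for Perturbed Systems

The perturbed test in [1] has a tolerance parameter. We now ask whether a tolerance restores decidability. Let $\vartheta(\Sigma,\mathcal C)$ be the supremum of the left-hand side minus the right-hand side of a guarantee inequality. The supremum is over all these inequalities, all $k\ge m$ and all trajectories with $d\in\mathcal D$. Thus $\Sigma\vDash\mathcal C$ if and only if $\vartheta\le0$.

**Theorem 3.** Let $\Sigma$ be a strictly stable system as in Definition 1, not necessarily at rest.

1. If $\Sigma$ is FIR, there is an algorithm that takes a contract with extendable assumptions and a rational $\epsilon>0$, accepts if $\vartheta\le-\epsilon$, and rejects if $\vartheta\ge\epsilon$.
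2. Otherwise, no algorithm distinguishes $\vartheta\le-1$ from $\vartheta=+\infty$. This holds already for one fixed extendable, unbounded set of assumptions.

*Proof.* Write $y=\hat y+\tilde y$, where $\hat y$ is the response to $d$ from rest. The signal $\tilde y$ depends only on $x(0)$, $\omega$ and $\zeta$. By stability, it is uniformly bounded.

For part 1, we may assume $\mathcal D\ne\emptyset$. Fix a guarantee inequality. Its largest violation at time $k$ is a sum $\hat\vartheta_k+\tilde\vartheta_k$ of two LP values, the first over inputs and the second over initial states and perturbations. As in the proof of Theorem 1, part 1, $\hat\vartheta_k$ is non-increasing for $k\ge m+n_x$.

For $k\ge k_0$, keep only the perturbations from time $k-k_0$ onwards, and restart them from a state in $\mathcal X_0$. This changes the last window of $\tilde y$ by at most a computable constant times $\|A^{k_0-m}\|$. We can therefore compute $k_0\ge m+n_x$ such that $\tilde\vartheta_k\le\tilde\vartheta_{k_0}+\epsilon/2$ for all $k\ge k_0$ and all guarantee inequalities. The largest violation $\vartheta'$ up to time $k_0$ then satisfies $\vartheta'\le\vartheta\le\vartheta'+\epsilon/2$. We accept if and only if $\vartheta'\le0$.

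For part 2, take the homogeneous contracts of Theorem 1 for the system at rest. The contribution of $\tilde y$ to their guarantee is bounded in absolute value by a computable rational $\bar g_n$. Replace $\mathfrak g^0=0$ by $\bar g_n+1$. If $n\notin\mathcal H$, then $\vartheta\le-1$. If $n\in\mathcal H$, scaling up a violating input shows that $\vartheta=+\infty$. ∎

**Remark 2.** Part 2 needs unbounded assumptions. If $\mathcal D_\star$ is bounded, the truncation used for $\tilde y$ also applies to $\hat y$. The algorithm of part 1 then works for every strictly stable system. Theorem 2 therefore concerns exact verification only.

## V. Examples

### A. First-Order Systems

Consider $x(k+1)=\alpha x(k)+d(k)$ and $y=x$, with $x(0)=0$ and $\alpha\in\mathbb Q$. By Theorem 1, verification is decidable only for $\alpha=0$. If $0<|\alpha|<1$, it is undecidable even for bounded contracts.

For $\alpha=-2$, however, bounded contracts with extendable assumptions are decidable. To see this, assume $\mathcal D_\star\neq\emptyset$. Using the dynamics, write each guarantee as

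$$b\,x(k)+L\big(d(k),\dots,d(k+m)\big)\le g,\qquad k\ge0,$$

with $L$ linear. If $b=0$, one LP over $\mathcal D_\star$ decides it. Otherwise, put $I(d)=\sum_{j\ge0}(-2)^{-j-1}d(j)$, so that

$$x(k)=(-2)^kI(d)-I\big(d(k+\cdot)\big).$$

As $d$ is bounded, the guarantee forces $I(d)=0$ for all $d\in\mathcal D$. Since $\mathcal D$ is closed under shifts, this gives $x\equiv0$ and hence $d\equiv0$. The guarantee thus holds exactly when $\mathcal D_\star=\{0\}$ and $g\ge0$. So stability cannot be dropped from Theorem 2.

### B. Vehicle Following and Formation Control

The follower vehicle in [1, Section V-A] has a minimal realization with two states and eigenvalues $0$ and $0.85$. With any fixed rational polytope of initial states, part 2 of Theorem 3 applies to it. The headway guarantee checked in [1] is special, because its output row is a left null vector of $A$ and does not see the non-zero pole.

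Now take the formation network in [1, Section V-B], with rational sampling time $\Delta t$, on an acyclic graph whose only sink is the leader. In relative coordinates, $A$ is block triangular with diagonal blocks

$$\begin{bmatrix}1&\Delta t\\-1/\Delta t&-1\end{bmatrix}.$$

These blocks are nilpotent, so the network is FIR. At rest, it can be verified exactly in polynomial time for any number of agents.

### C. Discussion

The examples show that decidability depends on the poles rather than on the size of the system. The undecidable instances do have a large depth, which depends on the system. Our results say nothing about restricted classes such as contracts of depth one.

## VI. Conclusions

We classified the rational LTI systems at rest whose contracts with extendable assumptions can be verified exactly. They are the FIR systems. For strictly stable systems, the same class governs exact verification of bounded contracts at rest, and approximate verification under perturbations when unbounded assumptions are allowed.

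Two questions remain open. The first is to classify the systems that are not strictly stable when only bounded contracts are allowed; Section V-A shows that the answer is different. The second is to find the smallest depth at which undecidability appears for a given system.

## Appendix

This appendix proves Lemmas 2 and 3.

*Proof of Lemma 2.* Fix $n$, and let $I_t$ be the diagonal $0/1$ matrix marking the positive entries of $u^n_{t+1}$. For $b\in\{\mathbf 1,c\}$, consider the equations

$$\lambda_t^b=I_t\big(b+\gamma W^\top\lambda^b_{t+1}\big),\qquad t\ge0.$$

On sequences with entries in $[0,4]$, the bracket has entries in $[\frac12,\frac52]$, and the right-hand side is a contraction. Hence there is a solution with entries in $[0,4]$. Since $I_tWu_t^n=u_{t+1}^n$, it satisfies

$$0\le\lambda_t^b\le b+\gamma W^\top\lambda^b_{t+1},\tag{13}$$

$$(\lambda_t^b)^\top Wu_t^n=b^\top u^n_{t+1}+\gamma(\lambda^b_{t+1})^\top Wu^n_{t+1}.\tag{14}$$

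Next, define

$$\Gamma(w,v)=\sum_{i\ge0}\gamma^i|2^{-i}w-v|,\qquad L_n(w,v)=\sum_{i\ge0}\operatorname{sgn}(n-i)\,\gamma^i(2^{-i}w-v).$$

The coefficients of $L_n$ are sums of geometric series, so they are computable rationals. Comparing terms gives

$$\Gamma(w,v)\ge L_n(w,v)+\gamma^n|2^{-n}w-v|,\qquad\Gamma(1,2^{-n})=L_n(1,2^{-n}).\tag{15}$$

We set

$$\phi_n(z)=\gamma^n\big(\lambda^\top Wu_0^n-g\big)+L_n(w,v)-p.$$

For part 1, take

$$o_t=1,\quad v_t=2^{-n},\quad w_t=2^{-t},\quad p_t=\Gamma(w_t,v_t),$$

$$u_t=u_t^n,\quad g_t=\sum_{i\ge0}\gamma^i\mathbf 1^\top u^n_{t+i+1},\quad\lambda_t=\lambda_t^c.$$

This sequence is bounded uniformly in $n$, satisfies (1), and has $Zz_0=0$. By (14) and (15),

$$\phi_n(z_0)=\gamma^n\sum_{t\ge0}\gamma^t(c-\mathbf 1)^\top u^n_{t+1},$$

which is positive for $n\in\mathcal H$.

For part 2, write $\bar\lambda_t=\lambda_t^{\mathbf 1}$ and define

$$\Psi_t(z)=\lambda^\top Wu_t^n+\bar\lambda_t^\top W(u-ou_t^n)-g,\qquad\Theta(z)=\Gamma(w,v)-p.$$

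If $(z,z^+)$ satisfies (1), then (13) and (14) give

$$
\begin{aligned}
\lambda^\top Wu_t^n&\le\lambda^\top u^n_{t+1}\le o\,c^\top u^n_{t+1}+\gamma(\lambda^+)^\top Wu^n_{t+1},\\
\bar\lambda_t^\top Wu-g&\le(\bar\lambda_t-\mathbf 1)^\top u^+-\gamma g^+\le\gamma\big(\bar\lambda_{t+1}^\top Wu^+-g^+\big),\\
-o\,\bar\lambda_t^\top Wu_t^n&=-o\,\mathbf 1^\top u^n_{t+1}-\gamma o^+\bar\lambda_{t+1}^\top Wu^n_{t+1}.
\end{aligned}
$$

Each line combines relations from (1) with multipliers bounded uniformly in $n$ and $t$. For an arbitrary pair $(z,z^+)$, the lines therefore hold up to $O(\operatorname{def}(z,z^+))$. As $n\notin\mathcal H$, we have $c^\top u^n_{t+1}=\mathbf 1^\top u^n_{t+1}$. Adding the three lines yields

$$\Psi_t(z)\le\gamma\Psi_{t+1}(z^+)+O(\operatorname{def}(z,z^+)).$$

The same inequality holds for $\Theta$, since $\Gamma$ is Lipschitz and $\Gamma(w,v)=|w-v|+\gamma\Gamma(w/2,v)$. Iterating, both $\Psi_0(z_0)$ and $\Theta(z_0)$ are at most a constant times

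$$\sum_{t<T}\gamma^t\operatorname{def}(z_t,z_{t+1})+\gamma^T\|z_T\|.$$

Finally, the bounds on $\bar\lambda_0$ and $W$ imply

$$|\bar\lambda_0^\top W(u-ou_0^n)|\le\|u-ou_0^n\|\le2\|Zz\|+|2^{-n}w-v|.$$

Together with (15), this gives $\phi_n(z)\le\gamma^n\Psi_0(z)+\Theta(z)+2\|Zz\|$, which proves part 2. ∎

*Proof of Lemma 3.* We first construct the pilot with real coefficients, and then approximate it by rationals.

After complex conjugation if necessary, write $\alpha=\rho e^{\mathrm i\varphi}$ with $\varphi\in[0,\pi]$. Choose a rational $\kappa$ such that $r=\kappa\rho$ lies in $(1,\rho^{-1/2})$. Since $\rho^2=\alpha\bar\alpha$, every algebraic conjugate of $\rho^2$ is a product of two roots of $\chi$. Hence all conjugates of $\kappa\alpha$ and of $\kappa\rho$ have modulus at most $r$.

Let $\tilde\chi$ be the square-free monic rational polynomial with exactly these conjugates as roots. Let $S$ be its companion matrix, and let $a^*$ be a rational cyclic vector of $S$. The matrix $S$ is diagonalizable, so $\|S^j\|=O(r^j)$. Every real sequence obeying $\tilde\chi$ equals $j\mapsto qS^ja^*$ for a unique real row vector $q$.

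Let $N\ge4$, and put $\nu_j=0$ if $N\mid j$ and $\nu_j=1$ otherwise. We define

$$h_j^0=\rho^j\cos j\varphi,\qquad\beta_j^0=r^j(\psi_j+b\cos j\varphi),$$

where the $N$-periodic sequence $\psi$, the number $b$ and the marker coefficients $f_1^0,f_2^0$ are chosen as follows.

If $\varphi=0$, take $\psi=\nu$ and $b=f_1^0=f_2^0=0$. Then $\sum_{j>k}h_j^0\beta_j^0\ge(\rho r)^{k+2}$.

If $\varphi>0$, take $f_1^0=-2r^{-1}\cos\varphi$ and $f_2^0=r^{-2}$, so that the marker polynomial has the roots $r^{-1}e^{\pm\mathrm i\varphi}$. Restrict attention to the infinitely many $N$ with $e^{\mathrm iN\varphi}\ne1$. No $N$-th root of unity is then a root of $1-2X\cos\varphi+X^2$. Hence there is a real $N$-periodic $\psi$ with

$$\psi_j-2\psi_{j+1}\cos\varphi+\psi_{j+2}=\nu_j.$$

The quantity

$$\cos^2j\varphi+\cos^2(j+1)\varphi=1+\cos\varphi\cos(2j+1)\varphi$$

is at least $1-|\cos\varphi|>0$ if $\varphi<\pi$, and equals $2$ if $\varphi=\pi$. For large $b$, the sum

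$$\sum_{j>k}h_j^0\beta_j^0=\sum_{j>k}(\rho r)^j\big(b\cos^2j\varphi+\psi_j\cos j\varphi\big)$$

is therefore at least a positive constant times $(\rho r)^k$.

In both cases, there is $c_0>0$ such that for all $j$ and $k$,

$$\beta_j^0+f_1^0\beta_{j+1}^0+f_2^0\beta_{j+2}^0=r^j\nu_j,\qquad\sum_{j>k}h_j^0\beta_j^0\ge3c_0(\rho r)^k.\tag{16}$$

For $0\le i<N$, the sequence $j\mapsto r^{j+i}(\psi_i+b\cos(j+i)\varphi)$ obeys $\tilde\chi$. It therefore equals $P_i^0S^ja^*$ for a real row $P_i^0$, and $\beta^0_{tN+i}=P_i^0S^{tN}a^*$. As $\nu_0=0$, uniqueness of the representing row gives $P_0^0+f_1^0P_1^0+f_2^0P_2^0=0$.

Now choose rational $f_1,f_2,P_1,\dots,P_{N-1}$ close to their real counterparts, and set $P_0=-f_1P_1-f_2P_2$. This row is close to $P_0^0$, and it makes $e_{tN}(\beta)=0$ exactly. Let $h$ obey $\chi$, with rational initial values close to those of $h^0$.

The roots of $\chi$ are simple and have modulus at most $\rho$, and $\|S^j\|=O(r^j)$. So for any $\varepsilon>0$, sufficiently close choices give

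$$|h_j-h_j^0|\le\varepsilon\rho^j,\qquad|\beta_j-\beta_j^0|\le\varepsilon r^j,\qquad|e_j(\beta)-r^j\nu_j|\le\varepsilon r^j$$

for all $j$, with the roots of $X^2+f_1X+f_2$ still in the open unit disc. For small $\varepsilon$, these estimates and (16) imply $|h_j|\le2\rho^j$, (2) and (3). ∎
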